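\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A Chevet inequality for tensors of every order]
{A Chevet inequality for tensors of every order, with applications to sensing by Gaussian filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chevet's inequality gives the expected injective norm of a Gaussian matrix, for any two norms, up to a factor $2$. For tensors of order $D$ it leaves a gap of a factor $D$. We close this gap. For arbitrary norms on $D$ finite dimensional spaces, we determine the expected injective norm up to universal constants, by a formula that involves only the laws of the $D$ norms of standard Gaussian vectors. We then locate, again up to universal constants, the number of Gaussian measurements at which minimizing the dual (nuclear) norm recovers a rank one tensor whose factors are atoms of maximal Euclidean length. We also give upper and lower bounds for orthogonal sums of such tensors. For a fixed dictionary of unit vectors in dimension at least two, the formula for the norm is asymptotically exact as $D\to\infty$ and gives the exact phase transition for these sums.
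\end{abstract}

\maketitle

\section{Introduction}
Low rank tensors arise in latent variable models, in imaging and in quantum physics. Their factors often have a structure of their own: they may be sparse, or drawn from a finite alphabet. The natural convex penalty is then the nuclear norm built from the admissible factors. Its performance under Gaussian sensing is governed by the dual norm of a Gaussian tensor $\Gc$, that is, by
\[
w=\Eb\max_{t_1\in T_1,\ldots,t_D\in T_D}\la\Gc,t_1\otimes\cdots\otimes t_D\ra ,
\]
where $T_d$ is the set of admissible factors in mode $d$, symmetric and of Euclidean radius $1$.

For spheres, Chr\'etien and Wei \cite{CW} proved $w\le\sum_d\sqrt{n_d}$ by Gaussian comparison and deduced an error bound for nuclear norm minimization. For general sets, put $\|g\|_{T}=\max_{t\in T}\la g,t\ra$. The inequality of Chevet and Gordon \cite{Che,Gor} gives
\begin{equation}\label{chevet}
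\max_d\Eb\|g_d\|_{T_d}\le w\le\sum_d\Eb\|g_d\|_{T_d},
\end{equation}
where the $g_d$ are standard Gaussian vectors. The two sides can differ by a factor $D$, and the means $\Eb\|g_d\|_{T_d}$ do not determine $w$. With all of them of order one, $w$ can be of order $\sqrt{\log D}$, $\sqrt D$, $\sqrt{D\log D}$ or $D$ (Section \ref{examples}).

Our main result is that the \emph{laws} of the variables $\|g_d\|_{T_d}$ do determine $w$. Let $\gamma$ be a standard normal variable. Theorem \ref{main} states that, for arbitrary compact symmetric sets of radius $1$,
\begin{equation}\label{formula}
w\asymp z_*:=\inf\Big\{z>0:\ \Pb(|\gamma|>z)\prod_{d=1}^D\frac{\Pb(\|g_d\|_{T_d}>z)}{\Pb(|\gamma|>z)}\le\frac1{10}\Big\}.
\end{equation}
The constants do not depend on the order, the dimensions or the sets.

We use \eqref{formula} in three ways. Theorem \ref{approx} is an error bound for every tensor. Theorem \ref{exact} concerns exact recovery of orthogonal sums of $r$ products of unit atoms. It bounds the required number of measurements from both sides, and the bounds match up to universal constants for $r=1$. Theorem \ref{sharp} shows that the transition is at $(1+o(1))\,rz_*^2$ when all atoms are unit vectors and a local parameter is negligible. This covers every fixed dictionary of unit vectors in dimension at least two, as $D\to\infty$. These results concern the number of measurements only; the tensor nuclear norm is NP-hard to compute \cite{FL}.

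\section{Main facts about tensors and dictionaries}

\subsection{Basic notations}
We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_F$ for that of a tensor, and $\hat u=u/|u|$. The letters $\gamma$, $g$ and $\Gc$ denote a standard Gaussian scalar, vector and $n_1\times\cdots\times n_D$ tensor. The vectors $g_d\in\Rb^{n_d}$ are independent unless stated otherwise. The letters $c,C$ denote positive universal constants that may change from line to line, $C_\epsilon$ depends on $\epsilon$ only, and $a\asymp b$ means $ca\le b\le Ca$.

\subsection{Tensor norms}
A \emph{dictionary} is a compact set $T=-T$ that spans $\Rb^n$ and satisfies $\max_{t\in T}|t|=1$. Its elements are \emph{atoms}. Every norm on $\Rb^n$ is a multiple of some $\|\cdot\|_T$. Fix dictionaries $T_d\subset\Rb^{n_d}$. For a tuple $t=(t_1,\ldots,t_D)$ put $[t]=t_1\otimes\cdots\otimes t_D$. The injective and nuclear norms are
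\[
\|\Xc\|=\max_{t\in T_1\times\cdots\times T_D}\la\Xc,[t]\ra,\qquad
\|\Xc\|_*=\max_{\|\Zc\|\le1}\la\Xc,\Zc\ra .
\]
Thus $w=\Eb\|\Gc\|\ge\sqrt{2/\pi}$. When the $T_d$ are spheres, these are the norms of \cite{CW}.

\subsection{The effective number of atoms}
Let $\psi(z)=\Pb(|\gamma|>z)$ and
\[
N_T(z)=\frac{\Pb(\|g\|_T>z)}{\psi(z)}\ge1,\qquad H(z)=\sum_{d=1}^D\log N_{T_d}(z).
\]
One may think of $N_T(z)$ as the number of pairs $\pm t$ that can be told apart at level $z$. We call $z$ \emph{admissible} if $\psi(z)e^{H(z)}\le1/10$, so that $z_*$ is the infimum of the admissible levels.

Recall that on $[0,\infty)$ the function $\psi(z)e^{z^2/2}$ decreases and $-\psi'/\psi\le z+1$, and that $\psi(z)\sim\sqrt{2/\pi}\,e^{-z^2/2}/z$ at infinity. Hence
\begin{equation}\label{tail}
e^{-z^2/2-z}\le\psi(z)\le e^{-z^2/2},\qquad\text{and}\qquad
\psi(z/a)\ge a^{6z^2}\psi(z)\quad(z\ge1,\ \tfrac12\le a\le1).
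\end{equation}
An admissible $z$ therefore satisfies
\begin{equation}\label{adm}
z^2>8/3,\qquad \Pb(\|g_d\|_{T_d}>z)\le1/10,\qquad H(z)\le z^2/2+z\le2z^2 .
\end{equation}

\subsection{The local parameter}\label{localpar}
A \emph{unit tuple} is a tuple $x$ with $x_d\in T_d$ and $|x_d|=1$ for all $d$. Let $[x]_d(u)$ be the tensor $[x]$ with its $d$-th factor replaced by $u\in\Rb^{n_d}$, and let $E_x$ be the span of all these tensors. The projection of $\Gc$ onto $E_x$ is
\[
\gamma_x[x]+\sum_d[x]_d(g_d^\perp),
\]
where $\gamma_x\in\Rb$ and $g_d^\perp\in x_d^\perp$ are independent and standard Gaussian. The set $F_d=\{f\perp x_d:\|x_d+f\|_{T_d}\le1\}$ is compact, convex and contains $0$. Define
\[
\rho_x(s)^2=\sum_d\dist(g_d^\perp,sF_d)^2,\qquad
\tau(x)^2=\min_{s\ge1}\big(s^2+\Eb\rho_x(s)^2\big).
\]
The variable $\rho_x(s)$ is nonincreasing in $s$ and $1$-Lipschitz in $\Gc$. Like $z_*$, the number $\tau(x)$ is computed from the modes one at a time. Clearly $1\le\tau(x)^2\le\sum_dn_d$.

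\subsection{Gaussian tools}
For the first three facts see \cite{BLM}. The fourth is due to Tsirelson and Vitale; see \cite{Vit}. All index sets are bounded.
\begin{itemize}
\item[(G1)] (Sudakov--Fernique.) If $|a_\theta-a_{\theta'}|\le|b_\theta-b_{\theta'}|$ for all $\theta,\theta'$, then $\Eb\sup_\theta\la g,a_\theta\ra\le\Eb\sup_\theta\la g,b_\theta\ra$.
\item[(G2)] (Concentration.) If $f$ is an $L$-Lipschitz function of $g$, then $\operatorname{Var}f\le L^2$ and $\Pb(\pm(f-\Eb f)\ge u)\le e^{-u^2/2L^2}$. Hence $\Pb(f\le a)\ge p$ implies $\Eb f\le a+L\sqrt{2\log(1/p)}$. For $M$ such functions, $\Eb\max_if_i\le\max_i\Eb f_i+L\sqrt{2\log M}$.
\item[(G3)] (Sudakov.) If $\Eb\sup_{a\in A}\la g,a\ra\le v$, then $A$ can be split into at most $e^{Cv^2}$ sets of diameter at most $1/2$.
\item[(G4)] $\Eb\exp\sup_{a\in A}\big(\la g,a\ra-|a|^2/2\big)\le\exp\Eb\sup_{a\in A}\la g,a\ra$.
\end{itemize}
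A product of hyperbolic cosines is an average of exponentials over signs. So (G4) gives, for $\zeta>0$ and every family $\Uc$ of tuples of unit vectors,
\begin{equation}\label{cosh}
\Eb\sup_{u\in\Uc}\prod_de^{-\zeta^2/2}\cosh(\zeta\la g_d,u_d\ra)
\le\exp\Big(\zeta\,\Eb\sup_{u\in\Uc}\sum_d\la g_d,u_d\ra\Big).
\end{equation}

\section{Tensor recovery from Gaussian measurements by convex optimization}

\subsection{Previous works}
We observe $y_i=\la\Gc_i,\Xc^\sharp\ra$ for $i=1,\ldots,m$, where the $\Gc_i$ are independent copies of $\Gc$, and we solve
\begin{equation}\label{prog}
\min\|\Xc\|_*\quad\text{s.t.}\quad\la\Gc_i,\Xc\ra=y_i,\quad i=1,\ldots,m.
\end{equation}
This is an atomic norm program in the sense of \cite{CRPW}. Let
\[
\Kc=\{\Zc:\la\Zc,\Xc^\sharp\ra=\|\Zc\|\,\|\Xc^\sharp\|_*\},\qquad
\delta(\Xc^\sharp)=\Eb\dist(\Gc,\Kc)^2 .
\]
Then $\delta=\delta(\Xc^\sharp)$ is the statistical dimension of the descent cone, and it locates the phase transition \cite[Theorem 7.1]{ALMT}. Namely, put $p(u)=4\exp(-cu^2/(\delta+u))$. The probability that $\Xc^\sharp$ is the only solution of \eqref{prog} is at least $1-p(u)$ if $m\ge\delta+u$, and at most $p(u)$ if $m\le\delta-u$.

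Bounds on $\delta$ have been obtained for particular dictionaries: sign vectors \cite{CRPW,RZ}, sparse vectors with $D=2$ \cite{ROV}, and spheres with $D=3$ \cite{CW2}. The sum of the nuclear norms of the unfoldings needs far more measurements \cite{MHWG}.

For spheres, $w\le C(\log(2D)\sum_dn_d)^{1/2}$ by \cite{TS}. The limiting constant for fixed order and equal dimensions is known \cite{DM,BS}, and \cite{DM,DM2} also give upper bounds for growing order. For general sets, forms of \eqref{chevet} are used in \cite{AS,GPSTW}. The closest work to ours is that of Stojnic \cite{Sto}. For subsets of spheres, he bounds $w$ from above by the Laplace transforms of the $\|g_d\|_{T_d}$. For even $D$ he bounds it from below by other spin glass energies, and he shows that the bounds meet for full spheres of large equal dimension. We know of no earlier two-sided estimate that holds for all sets and all orders.

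Some of our techniques are borrowed. The splitting of a Laplace functional into a covering number and a local width follows Mourtada's study of the Wills functional \cite{Mou}. The exact constant comes from the mechanism of Derrida's random energy model \cite{Der}. Building a subgradient by modifying $\Gc$ on a tangent space is the method of \cite{CRPW}.

\subsection{Approximate recovery}
\begin{theo}\label{approx}
For all dictionaries and every $\Xc^\sharp$, any solution $\hat\Xc$ of \eqref{prog} satisfies
\[
\Eb\|\hat\Xc-\Xc^\sharp\|_F\le C\,\frac{z_*}{\sqrt m}\,\|\Xc^\sharp\|_* .
\]
\end{theo}
\begin{proof}
The error lies in the kernel of the measurements and in the nuclear ball $B$ of radius $2\|\Xc^\sharp\|_*$. By the $M^*$ bound \cite{Ver}, the expected diameter of this section is at most $Cm^{-1/2}\,\Eb\sup_{\Xc\in B}\la\Gc,\Xc\ra=2Cm^{-1/2}w\|\Xc^\sharp\|_*$. Apply Theorem \ref{main}.
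\end{proof}

\subsection{Exact recovery}
An \emph{orthogonal sum of rank $r$} is a tensor $\Xc^\sharp=\sum_{i=1}^r\alpha_i[x^i]$, where $\alpha_i>0$ and the $x^i$ are unit tuples. If $r\ge2$, we require that $D\ge3$ and that $x^1_d,\ldots,x^r_d$ be orthonormal in three of the modes, say $d=1,2,3$. For spheres, this includes every orthogonally decomposable tensor of order at least three.

\begin{theo}\label{exact}
For all dictionaries and every orthogonal sum $\Xc^\sharp$ of rank $r$,
\[
c\Big(rz_*^2+\sum_i\tau(x^i)^2\Big)\le\delta(\Xc^\sharp)\le Cr\Big(z_*^2+\max_i\tau(x^i)^2\Big).
\]
In particular $\delta([x])\asymp z_*^2+\tau(x)^2$ for every unit tuple $x$. Moreover, for $0<\epsilon<1$,
\begin{equation}\label{fine}
\sqrt{\delta(\Xc^\sharp)/r}\le\frac w{1-\epsilon}+C_\epsilon\max_i\tau(x^i).
\end{equation}
\end{theo}

\begin{proof}
\emph{Geometry.} The spaces $E_{x^i}$ are mutually orthogonal. Let $P_i$ be the projections onto them. For a tuple of atoms $t$, put $Q_i=\la[t],[x^i]\ra$, let $j$ maximize $Q_i$, and put $Q=(Q_j)_+$. We claim that
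\begin{equation}\label{geom}
\sum_i(Q_i)_+\le Q^{1/3},\qquad\sum_i\|P_i[t]\|_F\le3,\qquad\sum_{i\ne j}\|P_i[t]\|_F\le6(1-Q).
\end{equation}
This is trivial for $r=1$. For $r\ge2$ and $d\le3$, put $p_{id}=|\la t_d,x^i_d\ra|$, so that $\sum_ip_{id}^2\le1$. Then $\sum_i|Q_i|^{2/3}\le\sum_i(p_{i1}p_{i2}p_{i3})^{2/3}\le1$, which gives the first bound. The space $E_{x^i}$ is spanned by product tensors that agree with $[x^i]$ in two of the first three modes. The three corresponding projections commute, so
\[
\|P_i[t]\|_F\le\big(p_{i1}^2p_{i2}^2+p_{i1}^2p_{i3}^2+p_{i2}^2p_{i3}^2\big)^{1/2}\le p_{i1}^2+p_{i2}^2+p_{i3}^2 .
\]
Since $\sum_{i\ne j}p_{id}^2\le1-Q^2\le2(1-Q)$, the other two bounds follow.

By \eqref{geom}, $\|\sum_i[x^i]\|\le1$. Hence $\|\Xc^\sharp\|_*=\sum_i\alpha_i$ and
\[
\Kc=\{\Zc:\la\Zc,[x^i]\ra=\|\Zc\|\text{ for all }i\}.
\]

\emph{Upper bound.} Apply Lemma \ref{local} to each $x^i$, with $\epsilon^3$ in place of $\epsilon$. It gives tensors $\Wc_i\in E_{x^i}$ and variables $R_i$. Put
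\[
R=\max_iR_i,\qquad\Theta=\frac{\|\Gc\|+21R}{1-\epsilon},\qquad
\Zc=\Gc+\sum_i\big(\Wc_i+\Theta[x^i]\big).
\]
Then $\la\Zc,[x^i]\ra=\Theta$ for all $i$. If $Q<\epsilon^3$, then \eqref{geom} gives $\la\Zc,[t]\ra\le\|\Gc\|+3R+\epsilon\Theta\le\Theta$. If $Q\ge\epsilon^3$, the lemma for $x^j$ and \eqref{geom} give
\[
\la\Zc,[t]\ra\le7R(1-Q)+\Theta Q^{1/3}\le\Theta+(1-Q)(7R-\Theta/3)\le\Theta .
\]
So $\Zc\in\Kc$, and $\dist(\Gc,\Kc)\le\sqrt r(\Theta+R)$. By (G2),
\[
(\Eb\|\Gc\|^2)^{1/2}\le w+1,\qquad(\Eb R^2)^{1/2}\le C_\epsilon\big(\max_i\tau(x^i)+\sqrt{\log r}\big).
\]
In the notation of Section \ref{localpar} for $x^1$, the $r-1$ independent normal variables $\la g_1^\perp,x^i_1\ra$, $i\ge2$, are all at most $s+\rho_{x^1}(s)$. Hence $\sqrt{\log r}\le C\tau(x^1)$. This proves \eqref{fine}, and Theorem \ref{main} gives the upper bound.

\emph{Lower bound by $z_*$.} Write $\delta=\delta(\Xc^\sharp)$. Let $\Vc$ be a random tensor with $\|\Vc\|_*\le r$ and $\|\Vc\|_F\le\beta\sqrt r$. Then $\Vc-\sum_i[x^i]$ has a nonpositive scalar product with every element of $\Kc$. Therefore
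\begin{equation}\label{test}
\Eb\la\Gc,\Vc\ra\le(1+\beta)\sqrt{r\delta}.
\end{equation}
For $r=1$, let $\Vc$ be a product of atoms maximizing $\la\Gc,\cdot\ra$. This gives $\delta\ge w^2/4$. For $r\ge2$, let $w_{-d}$ be the value of $w$ with mode $d$ deleted. By \eqref{chevet} for two factors, $w\le\Eb\|g_1\|_{T_1}+w_{-1}\le w_{-2}+w_{-1}$, so we may assume $w_{-1}\ge w/2$. For each $i$, maximize $\la\Gc,[t]\ra$ subject to $t_1=x_1^i$, and let $\Vc$ be the sum of these $r$ orthogonal maximizers. Then \eqref{test} gives $\delta\ge rw^2/16$. In both cases $\delta\ge crz_*^2$ by Theorem \ref{main}.

\emph{Lower bound by $\tau$.} If $\Zc\in\Kc$ and $s=\|\Zc\|$, then $P_i\Zc=s[x^i]+\sum_d[x^i]_d(f_d)$ with $f_d\in sF_d$, where the sets $F_d$ are those of $x^i$. With $\rho(s)^2=\sum_i\rho_{x^i}(s)^2$, we obtain
\[
\dist(\Gc,\Kc)^2\ge\min_{s\ge0}\Big(\sum_i(\gamma_{x^i}-s)^2+\rho(s)^2\Big).
\]
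With probability at least $1/2$, both $\dist(\Gc,\Kc)^2\le4\delta$ and $\sum_i\gamma_{x^i}^2\le4r$. The minimizing $s$ is then at most $s_0=2+2\sqrt{\delta/r}$, and so $\rho(s_0)\le2\sqrt\delta$. By (G2), $\Eb\rho(s_0)^2\le C(\delta+1)$. Thus
\[
\sum_i\tau(x^i)^2\le rs_0^2+\Eb\rho(s_0)^2\le C(r+\delta)\le C\delta .\qedhere
\]
\end{proof}

The case $D=1$ of the theorem gives $\tau(x_d)^2\le C\delta(x_d)$. Also $\tau(x)^2\le\sum_d\tau(x_d)^2$, as one sees by using the largest of the $D$ minimizing values of $s$. So
\[
\delta([x])\le C\Big(z_*^2+\sum_d\delta(x_d)\Big)
\]
for every unit tuple. Up to a constant, recovering the product costs at most $z_*^2$ plus the cost of recovering its factors separately.

\subsection{The phase transition in high order}
\begin{theo}\label{sharp}
Consider a sequence of problems, in which the order, the dimensions and the dictionaries may vary. Assume that all atoms are unit vectors and that $\tau_*:=\sup_x\tau(x)=o(z_*)$. Then
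\[
w\sim z_*\qquad\text{and}\qquad\delta(\Xc^\sharp)\sim rz_*^2,
\]
uniformly over orthogonal sums $\Xc^\sharp$ of any rank $r$. For fixed $\epsilon>0$, the probability that \eqref{prog} recovers $\Xc^\sharp$ tends to $1$ if $m\ge(1+\epsilon)rz_*^2$, and to $0$ if $m\le(1-\epsilon)rz_*^2$.
\end{theo}
\begin{proof}
Theorem \ref{rem} gives $w\sim z_*$, and \eqref{fine} then gives the upper bound on $\delta$. Theorem \ref{rem} also gives $M$ unit tuples $u$, with $2\log M\sim w^2$, such that $\sum_d(1-|\la u_d,u'_d\ra|)>K\to\infty$ for $u\ne u'$. For fixed $i$, the tensors $x^i_1\otimes u_2\otimes\cdots\otimes u_D$ therefore have pairwise scalar products of modulus at most $e^{1-K}$.

Split them into $k$ groups of size at least $\lfloor M/k\rfloor$, where $k\to\infty$ and $\log k=o(\log M)$. By (G1), the expected maximum of $\la\Gc,\cdot\ra$ on each group is at least $(1-o(1))w$. Let $\Vc_i$ be the average of the $k$ maximizers. The $\Vc_i$ are mutually orthogonal, and $\|\Vc_i\|_F^2\le1/k+e^{1-K}$. So \eqref{test} with $\Vc=\sum_i\Vc_i$ gives $\delta\ge(1-o(1))rw^2$. Since $z_*\to\infty$, the last assertion follows from the result of \cite{ALMT} quoted above.
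\end{proof}

\begin{coro}\label{fixed}
Let $T_1=\cdots=T_D=T$ be a fixed dictionary of unit vectors in $\Rb^n$, $n\ge2$. The conclusions of Theorem \ref{sharp} hold as $D\to\infty$. If $T$ consists of $k$ pairs $\pm t$, then $z_*^2\sim2D\log k$.
\end{coro}
\begin{proof}
By \eqref{twopoint} below and Bonferroni's inequality, $N_T(z)$ is bounded away from $1$ for $z^2\ge8/3$. For the same reason it tends to the number $k\le\infty$ of pairs in $T$ as $z\to\infty$. In particular $z_*\to\infty$. If $k=\infty$, then \eqref{adm} gives $z_*^2/D\to\infty$, whereas $\tau_*^2\le nD$. If $k<\infty$, then \eqref{tail} gives $z_*^2\sim2D\log k$. In that case every $F_d$ contains a ball of $x_d^\perp$ of fixed radius centered at $0$, and taking $s$ of order $\sqrt{\log D}$ gives $\tau_*^2=O(\log D)$.
\end{proof}

\subsection{Examples}\label{examples}
\emph{Spheres.} For $T=S^{n-1}$ with $n\ge2$, comparing densities gives
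\[
N_T(z)=\Eb\big[|\gamma|^{n-1}\,\big|\,|\gamma|>z\big]\big/a_n^{n-1},\qquad a_n=(\Eb|\gamma|^{n-1})^{1/(n-1)}\in[c\sqrt n,\sqrt{n/2}\,].
\]
Given $|\gamma|>z$, the excess $|\gamma|-z$ is stochastically smaller than $|\gamma|$. Hence
\begin{equation}\label{sphere}
(z/a_n)^{n-1}\le N_T(z)\le(1+z/a_n)^{n-1}.
\end{equation}
Assume all $n_d\ge2$, and let $\bar n=\sum_dn_d$ and $L=\sum_d(n_d-1)\log(\bar n/n_d)$. For $z^2\ge\max_dn_d$, \eqref{sphere} gives $H(z)\ge c\bar n$ and
\[
2H(z)=L+(\bar n-D)\log(z^2/\bar n)+O(\bar n).
\]
By \eqref{adm}, an admissible $z$ is in this range, so it satisfies $z^2\ge c\bar n$ and $z^2+2z\ge L-C\bar n$. Conversely, $z^2=L+C\bar n\log(2+L/\bar n)$ is admissible. Thus $z_*^2\asymp L+\bar n$, and $z_*^2\sim L$ when $\max_dn_d=o(\bar n)$.

Since $\tau_*^2\le\bar n$, an orthogonal sum of rank $r$ has $\delta\asymp r(L+\bar n)$, and $\delta\sim rL$ when $\max_dn_d=o(\bar n)$. For equal dimensions and $D\to\infty$, the transition is at $r(n-1)D\log D$, whether $n$ is fixed or grows.

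\emph{Sparse factors.} Let every $T_d$ be the set of $k$-sparse unit vectors of $\Rb^n$. A union bound over supports and \eqref{sphere} give $z_*^2\le CDk\log(enD/k)$. If $x_d$ has $k$ entries equal to $\pm k^{-1/2}$, then $F_d$ contains every $f$ supported off these entries with $\|f\|_\infty\le k^{-1/2}$. Taking $s^2=2k\log(en/k)$ gives $\tau(x)^2\le s^2+2Dk$. So an orthogonal sum of $r$ such tensors has $\delta\le CrDk\log(enD/k)$.

\emph{The means are not enough.} Let $D\ge2$ and let all $T_d$ equal $T$. For $T=\{\pm e_1,\pm e_2/2\}$ we have $N_T(z)=1+\psi(2z)(1-\psi(z))/\psi(z)$, so $w\asymp\sqrt{\log D}$. For $\{\pm e_1,\pm e_2\}$ we get $w\asymp\sqrt D$, and for the circle $w\asymp\sqrt{D\log D}$. For $T=\{\pm(\sqrt{1-1/D},\,u/\sqrt D):u\in S^{D-1}\}$, aligning each $u_d$ with the mode-$d$ fiber of $\Gc$ through its first entry gives $w\ge cD$. In all four cases $\Eb\|g\|_T\le2$.

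\section{Results on Gaussian tensors}

\subsection{The injective norm of a Gaussian tensor}
\begin{theo}\label{main}
There are universal constants $c,C>0$ such that, for every $D\ge1$ and all dictionaries $T_1,\ldots,T_D$,
\[
cz_*\le\Eb\|\Gc\|\le Cz_* .
\]
\end{theo}

The proof occupies the next three subsections. Fix a unit tuple $x$. Call an atom \emph{long} if its Euclidean norm is at least $1/2$, and \emph{short} otherwise. A tuple is long if all its factors are. For tuples with nonzero factors, put
\[
\ell(t)=\sum_d\log\frac1{|t_d|},\qquad\Delta(t,t')=\sum_d\big(1-|\la\hat t_d,\hat t'_d\ra|\big).
\]
Then $\|[t]\|_F=e^{-\ell(t)}$. We write $\hat t=(\hat t_1,\ldots,\hat t_D)$.

\subsection{Entropy and local width}
The first lemma bounds the size of separated families.

\begin{lemm}\label{pack}
Let $z^2\ge8/3$. If $M$ long tuples of atoms satisfy $\ell\le s$ and, pairwise, $\Delta>K$, then
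\[
e^{H(z)}\ge Me^{-6z^2s}-M^2e^{-z^2K/16}.
\]
\end{lemm}
\begin{proof}
Let $X,Y$ be jointly standard normal with correlation $q\in[0,1)$, and put $a=(1-q)/(1+q)$. If $|X|>z$ and $|Y|>z$, then $|X+Y|>2z$ or $|X-Y|>2z$. Since $\psi(z)e^{z^2/2}$ decreases,
\[
\frac{\Pb(|X|>z,|Y|>z)}{\psi(z)}\le e^{-z^2a/2}+e^{-z^2/(2a)}\le e^{-z^2a/8}\big(e^{-a}+e^{-1/a}\big).
\]
The last factor is at most $(1+a)^{-1}+(1+1/a)^{-1}=1$. So, for any correlation of modulus $q$,
\begin{equation}\label{twopoint}
\Pb(|X|>z,|Y|>z)\le\psi(z)e^{-z^2(1-q)/16}.
\end{equation}
Let $A_t$ be the event that $|\la g_d,t_d\ra|>z$ for all $d$. The union of these events has probability at most $\psi(z)^De^{H(z)}$. By \eqref{tail}, $\Pb(A_t)\ge\psi(z)^De^{-6z^2s}$. By \eqref{twopoint}, $\Pb(A_t\cap A_{t'})\le\psi(z)^De^{-z^2K/16}$. Bonferroni's inequality concludes.
\end{proof}

The second lemma reduces a family of product tensors to a sum over the modes.

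\begin{lemm}\label{lin}
Let $v_1,\ldots,v_D$ be unit vectors, and let $\Uc$ be a nonempty family of tuples of unit vectors with $\la u_d,v_d\ra\ge0$ for all $d$. Let $g_d^\perp$ be the projection of $g_d$ onto $v_d^\perp$, and put $f=\sup_{u\in\Uc}\sum_d\la g_d^\perp,u_d\ra_+$. Then
\[
\Eb\sup_{u\in\Uc}\sum_d\la g_d,u_d\ra\le2\,\Eb f,\qquad
\Eb\sup_{u\in\Uc}|\la\Gc,[u]\ra|\le1+4\,\Eb f .
\]
\end{lemm}
\begin{proof}
Enlarge $\Uc$ by allowing any of the $u_d$ to be replaced by $v_d$. This does not change $f$. Write $u_d=q_dv_d+h_d$ with $h_d\perp v_d$. Then $f=\sup_u\sum_d\la g_d,h_d\ra$ and $0\le1-q_d\le|h_d|$. With $\gamma_d=-\la g_d,v_d\ra$,
\[
\sup_u\sum_d\la g_d,u_d-v_d\ra\le f+\sup_u\sum_d(\gamma_d)_+|h_d|=f+\sup_u\sum_d\gamma_d|h_d| .
\]
By (G1), the last supremum has mean at most $\Eb f$. This proves the first bound.

For $a_d\in[-1,1]$ we have $1-\prod_da_d\le\sum_d(1-a_d)$. Hence $\|[u]-[u']\|_F^2\le\sum_d|u_d-u'_d|^2$, as in \cite{CW}, and (G1) gives $\Eb\sup_u\la\Gc,[u]\ra\le2\,\Eb f$. Finally, by symmetry,
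\[
\Eb\sup_u|\la\Gc,[u]\ra|\le\Eb|\la\Gc,[v]\ra|+2\,\Eb\sup_u\la\Gc,[u]\ra.\qedhere
\]
\end{proof}

The third lemma controls one term of this sum by $\log N_T$. It is essential that the bound has no additive constant, since $D$ may be much larger than $z^2$.

\begin{lemm}\label{one}
Let $z\ge1$, let $v$ be a long atom of a dictionary $T$, and let $g^\perp$ be the projection of $g$ onto $v^\perp$. There is a function $\eta$ of $g^\perp$, with values in $[0,z]$, such that
\[
\Pb(\eta=z)\le\Pb(\|g\|_T>z),\qquad\Eb\eta\le\frac2z\log N_T(z)+12z\log\frac1{|v|},
\]
and, whenever $\eta<z$,
\begin{equation}\label{onebound}
\la g^\perp,t\ra\le z-(z-\eta)\la t,\hat v\ra\qquad\text{for all }t\in T\text{ with }\la t,v\ra\ge0 .
\end{equation}
\end{lemm}
\begin{proof}
The function $\varphi(a)=\max\{\la a\hat v+g^\perp,t\ra:t\in T,\ \la t,v\ra\ge0\}$ is continuous and nondecreasing, and $\varphi(a)\ge a|v|$. Put
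\[
b=\inf\{a>0:\varphi(a)>z\}\le z/|v|,\qquad\eta=(z-b)_+ .
\]
If $\eta<z$, then $b>0$ and $\varphi(z-\eta)\le\varphi(b)\le z$, which is \eqref{onebound}. By symmetry,
\[
\Pb(\|g\|_T>z)=2\,\Pb(\|g\|_T>z,\ \la g,\hat v\ra>0)\ge2\,\Pb(\la g,\hat v\ra>b)=\Eb\psi(b).
\]
The right side is at least $\Pb(b=0)=\Pb(\eta=z)$. If $b<z$, then $\psi(b)\ge\psi(z)e^{(z^2-b^2)/2}\ge\psi(z)e^{z\eta/2}$. So $\psi(b)\ge\psi(z/|v|)e^{z\eta/2}$ in all cases. Jensen's inequality and \eqref{tail} give the bound on $\Eb\eta$.
\end{proof}

\subsection{The upper bound}
Let $z$ be admissible. We prove that $w\le Cz$. For an integer $s\ge1$, let $X_s$ be the supremum of $|\la\Gc,[t]\ra|$ over the \emph{shell} of tuples of atoms with $s-1\le\ell(t)<s$. Put $X_s=0$ if the shell is empty.

\emph{Step 1: covering a shell.} Among the long tuples with $\ell\le s$, take a maximal family with pairwise $\Delta>320s$, and call its members \emph{centers}. There are fewer than $M=\lceil2e^{8z^2s}\rceil$ centers. Otherwise Lemma \ref{pack}, applied to $M$ of them, would give $e^{H(z)}\ge2e^{2z^2s}-9e^{-4z^2s}>e^{2z^2}$, contrary to \eqref{adm}.

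For $t$ in the shell, let $t^\circ$ be obtained by replacing each short factor $t_d$ by $x_d$. Assign $t$ to a center $v$ with $\Delta(t^\circ,v)\le320s$. Change the signs of the $t_d$ so that $q_d=\la\hat t_d,\hat v_d\ra\ge0$; this does not affect $|\la\Gc,[t]\ra|$. Let $\Uc_v$ be the family of the normalized tuples $\hat t$ assigned to $v$.

\emph{Step 2: the width of one cell.} Fix $v$ with $\Uc_v$ nonempty, and let $f$ be the function of Lemma \ref{lin} for $\Uc_v$ and $\hat v$. A tuple of the shell has at most $2s$ short factors, so $\sum_d(1-q_d^2)\le642s$. Hence $f$ is $C\sqrt s$-Lipschitz.

Lemma \ref{one}, applied to each $v_d$, gives independent variables $\eta_d$. By \eqref{adm}, $\sum_d\Eb\eta_d\le16zs$ and $\Pb(\eta_d=z)\le\min(1/10,\Eb\eta_d/z)$. So all the $\eta_d$ are less than $z$ with probability at least $e^{-32s}$. Conditioning on this event does not increase their means. By Markov's inequality, the event
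\[
\eta_d<z\ \text{ for all }d,\qquad\sum_d\eta_d\le32zs
\]
has probability at least $e^{-33s}$. On this event, \eqref{onebound} gives, for every $t$ assigned to $v$,
\begin{align*}
\sum_{t_d\text{ long}}\la g_d^\perp,\hat t_d\ra_+&\le2\sum_{t_d\text{ long}}\big(z(1-q_d)+z(1-|t_d|)+\eta_d\big)\le Czs,\\
\sum_{t_d\text{ short}}\la g_d^\perp,\hat t_d\ra_+&\le\sum_{t_d\text{ short}}\frac z{|t_d|}\le ze^s .
\end{align*}
The last inequality holds because a sum of numbers larger than $2$ is at most their product. Thus $f\le Cze^s$ with probability at least $e^{-33s}$, and (G2) gives $\Eb f\le Cze^s$. By Lemma \ref{lin},
\[
\Eb\sup_{u\in\Uc_v}|\la\Gc,[u]\ra|\le Cze^s .
\]

\emph{Step 3: conclusion.} Taking the maximum over the centers and using (G2),
\[
\Eb X_s\le e^{1-s}\big(Cze^s+\sqrt{2\log M}\big)\le Cz .
\]
The variable $X_s$ is $e^{1-s}$-Lipschitz, and $\|\Gc\|=\sup_sX_s$. Therefore
\[
w\le Cz+\sum_s\Eb|X_s-\Eb X_s|\le Cz+\sum_se^{1-s}\le Cz .
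\]

\subsection{The lower bound}\label{lower}
Let $\zeta=Aw$, where $A$ is a large universal constant. The constants $c,C$ below do not depend on $A$. We find an admissible level in $[\zeta,\zeta+1]$. Define
\[
\Lambda_d=\max_{t\in T_d\text{ long}}|t|^{\zeta^2/2}\cosh(\zeta\la g_d,\hat t\ra),\qquad S_d=e^{-\zeta^2/2}\,\Eb\Lambda_d .
\]
Since $\Lambda_d\ge\cosh(\zeta\la g_d,x_d\ra)$, we have $S_d\ge1$.

\emph{Step 1: tuples of large norm.} Let $I$ be a nonempty set of modes and let $a\in\{0,1\}$. We claim that, with the supremum over tuples of atoms $(t_d)_{d\in I}$ such that $a\le\ell(t)\le16$,
\begin{equation}\label{step1}
\Eb\sup_t\prod_{d\in I}e^{-\zeta^2/2}|t_d|^{\zeta^2/2}\cosh(\zeta\la g_d,\hat t_d\ra)\le\exp\big(C\zeta w-a\zeta^2/2\big).
\end{equation}
Complete these tuples by $x_d$ for $d\notin I$. The tensors $[\hat t]$ satisfy $\Eb\sup_t\la\Gc,[\hat t]\ra\le e^{16}w$. By (G3), they split into at most $e^{Cw^2}$ cells, within which all scalar products are at least $7/8$.

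Fix a member $v$ of a cell. In each other member, change signs so that $\la\hat t_d,\hat v_d\ra>0$ for all $d$. An even number of signs change, so the tensor stays the same. Now $\la\hat t_d,\hat v_d\ra\ge7/8$, so any two members have $q_d=\la\hat t_d,\hat t'_d\ra>0$. Since $\prod_dq_d\ge7/8$,
\[
\sum_d|\hat t_d-\hat t'_d|^2=2\sum_d(1-q_d)\le-2\log\prod_dq_d\le\tfrac87\,\|[\hat t]-[\hat t']\|_F^2 .
\]
By (G1), $\Eb\sup\sum_{d\in I}\la g_d,\hat t_d\ra\le Cw$ on the cell. Apply \eqref{cosh}, sum over the cells, and use $\prod_d|t_d|\le e^{-a}$ and $w\le\zeta$. This proves \eqref{step1}.

\emph{Step 2: all long tuples.} Let $\ell_d\in[0,\log2]$ be the least value of $\log(1/|t|)$ among the maximizers that define $\Lambda_d$. Under the probability with density proportional to $\prod_d\Lambda_d$, the $\ell_d$ are independent. Let $\mu_d$ be their means.

Suppose that $\sum_d\mu_d>8$, and choose $I$ with $8\le\sum_I\mu_d\le9$. The variance of $\sum_I\ell_d$ is at most $9$, so this sum lies in $[1,16]$ with probability at least $1/2$. Then \eqref{step1} with $a=1$ gives
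\[
1\le\prod_{d\in I}S_d\le2\exp(C\zeta w-\zeta^2/2),
\]
which is false for large $A$. So $\sum_d\mu_d\le8$, and $\sum_d\ell_d\le16$ with probability at least $1/2$. Now \eqref{step1}, with $a=0$ and all modes, gives
\begin{equation}\label{step2}
\sum_d\log S_d\le C\zeta w .
\end{equation}

\emph{Step 3: from $S_d$ to tails.} Put $\nu(u)=e^{-\zeta^2/2}\zeta\sinh(\zeta u)\psi(u)$. Integrating tails,
\begin{equation}\label{cake}
S_d-1=\int_0^\infty\Big(\frac{\Pb(\Lambda_d>\cosh\zeta u)}{\psi(u)}-1\Big)\nu(u)\,du ,
\end{equation}
and the integrand is nonnegative. Let $N'_d\ge1$ be defined like $N_{T_d}$, with the long atoms only. On $J=[\zeta,\zeta+1]$ we have $\nu\ge c$. For $u\in J$ and a long atom $t$,
\[
\cosh(\zeta u/|t|)\ge|t|^{-\zeta^2/2}\cosh(\zeta u),
\]
because the derivative of $\log\cosh y$ with respect to $\log y$ is $y\tanh y\ge\zeta^2/2$ for $y\ge\zeta^2$. So the ratio in \eqref{cake} is at least $N'_d(u)$ on $J$. By concavity of the logarithm, with $c\le1$,
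\[
\log S_d\ge\int_J\log\big(1+c(N'_d-1)\big)\ge c\int_J\log N'_d .
\]
By \eqref{step2}, some $z\in J$ satisfies $\sum_d\log N'_d(z)\le C\zeta w$.

\emph{Step 4: the short atoms.} In this step we realize $g_d=\gamma_xx_d+g_d^\perp$ from $\Gc$ as in Section \ref{localpar}, so that $\la g_d,t\ra=\la\Gc,[x]_d(t)\ra$. Let $B_d$ be the event that $\la g_d,t\ra>z$ for some short $t\in T_d$, and put $\pi_d=\Pb(B_d,\ |\gamma_x|\le z)$. Then
\[
N_{T_d}(z)\le N'_d(z)+\pi_d/\psi(z).
\]
Condition on $\gamma_x$, with $|\gamma_x|\le z$. The $B_d$ become independent, and $B_d$ implies $\|g_d^\perp\|_{T_d}>z/2$. Since $\Eb\max_d\|g_d^\perp\|_{T_d}\le w+1$, their union has conditional probability at most $1/2$ for large $A$. For independent events with such a union, the sum of the probabilities is at most twice the probability of the union.

The supremum of $\la\Gc,[x]_d(t)\ra$ over all $d$ and all short $t$ is $1/2$-Lipschitz and has mean at most $w$. By (G2) and \eqref{tail}, for large $A$,
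\[
\sum_d\pi_d\le2\,\Pb\Big(\bigcup_dB_d\Big)\le2e^{-2(z-w)^2}\le\psi(z).
\]
Hence $H(z)\le C\zeta w+1\le z^2/4$, and $\psi(z)e^{H(z)}\le e^{-z^2/4}\le1/10$. So $z$ is admissible and $z_*\le Aw+1$. Since $w\ge\sqrt{2/\pi}$, Theorem \ref{main} is proved. \qed

\subsection{The exact constant}
\begin{theo}\label{rem}
Under the assumptions of Theorem \ref{sharp}, $w\sim z_*$. Moreover, for some $K\to\infty$, there are $M$ unit tuples with pairwise $\Delta>K$, where $2\log M\sim w^2$.
\end{theo}
\begin{proof}
By Theorem \ref{main}, $1\le\tau_*=o(w)$. Put $K=\sqrt{w/\tau_*}$, so that $K\to\infty$ and $K\tau_*=o(w)$. Take a maximal family of unit tuples with pairwise $\Delta>K$, and let $M$ be its size.

For a member $v$, let $\Uc_v$ consist of the unit tuples $t$ with $\Delta(t,v)\le K$ and $q_d=\la t_d,v_d\ra\ge0$ for all $d$. Up to signs, these sets cover all unit tuples. By the definition of the sets $F_d$ of $v$,
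\[
\la g_d^\perp,t_d\ra\le s(1-q_d)+\dist(g_d^\perp,sF_d)\sqrt{2(1-q_d)} .
\]
Choose $s$ as in the definition of $\tau(v)$ and apply the Cauchy--Schwarz inequality. The function $f$ of Lemma \ref{lin} then satisfies $\Eb f\le3K\tau_*=o(w)$. That lemma and (G2) give $w\le\sqrt{2\log M}+o(w)$. Conversely, the tensors $[v]$ have pairwise scalar products at most $e^{-K}$, so (G1) gives $w\ge(1-o(1))\sqrt{2\log M}$. Hence $2\log M\sim w^2$.

Fix $\epsilon>0$, and suppose that some $z\le(1-\epsilon)w$ is admissible. Far enough in the sequence, \eqref{tail} shows that $M'=\lceil1/\psi(z)\rceil$ satisfies $M'\le M$ and $M'e^{-z^2K/16}\le1/2$. Lemma \ref{pack} with $s=0$ then gives $\psi(z)e^{H(z)}\ge1/2$, a contradiction. So $z_*\ge(1-\epsilon)w$.

Finally let $\zeta=(1+\epsilon)w$, and define $S_d$ and $\nu$ as in Section \ref{lower}. Summing \eqref{cosh} over the sets $\Uc_v$ and using Lemma \ref{lin},
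\[
\sum_d\log S_d\le\log M+6\zeta K\tau_*=(1+o(1))w^2/2 .
\]
All atoms are unit vectors, so the ratio in \eqref{cake} equals $N_{T_d}(u)$. The total mass of $\nu$ is $1-e^{-\zeta^2/2}\le1$, and Jensen's inequality gives $\int H\nu\le\sum_d\log S_d$. On $|u-\zeta|\le\sqrt\zeta$ we have $\nu(u)\sim(2\pi)^{-1/2}e^{-(u-\zeta)^2/2}$, so this interval has mass $1-o(1)$. It therefore contains a point $z$ with $H(z)\le(1+o(1))w^2/2$. As $z\sim(1+\epsilon)w$, this point is eventually admissible by \eqref{tail}. So $z_*\le(1+\epsilon+o(1))w$.
\end{proof}

\subsection{A Gaussian tensor near a product of atoms}
\begin{lemm}\label{local}
Let $x$ be a unit tuple and $0<\epsilon<1$. There are a random tensor $\Wc\in E_x$ and a $C_\epsilon$-Lipschitz function $R$ of $\Gc$, with $\Eb R\le C_\epsilon\tau(x)$, such that $\|\Wc\|_F\le R$, $\la\Gc+\Wc,[x]\ra=0$, and
\[
\la\Gc+\Wc,[t]\ra\le R\,(1-Q)
\]
for every tuple of atoms $t$ with $Q=\la[t],[x]\ra\ge\epsilon$.
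\end{lemm}
\begin{proof}
Let $s$ attain the minimum that defines $\tau(x)$, and put $\rho=\rho_x(s)$. Let $f_d$ be the point of $sF_d$ nearest to $g_d^\perp$, and put
\[
\Wc=-\gamma_x[x]+\sum_d[x]_d(f_d-g_d^\perp).
\]
Then $\|\Wc\|_F\le|\gamma_x|+\rho$ and $\la\Gc+\Wc,[x]\ra=0$. This also settles the case $Q=1$, in which $[t]=[x]$.

Let $\epsilon\le Q<1$. After an even number of sign changes, $t_d=q_d(x_d+u_d)$ with $q_d\in[\epsilon,1]$ and $u_d\perp x_d$. Put
\[
\sigma^2=\sum_d(1/q_d-1),\qquad\omega=(u_d/\sigma)_d\in\bigoplus_dx_d^\perp .
\]
Then $0<\s Q\sigma^2\le1-Q$, so $\sigma^2\le1/\epsilon$. Since $|u_d|^2\le q_d^{-2}-1$, we also have $|\omega|^2\le2/\epsilon$. From $f_d\in sF_d$ we get $\sum_d\la f_d,u_d\ra\le s\sigma^2$. Consequently
\begin{equation}\label{omega}
\sum_d\la g_d^\perp,\omega_d\ra\le s\sigma+\rho|\omega|\le C_\epsilon(s+\rho).
\end{equation}

Let $\Gamma_k(\omega)$ be the part of degree $k$ in the expansion of $\bigotimes_d(x_d+\omega_d)$, and put $\Xi(\sigma,\omega)=\sum_{k\ge2}\sigma^{k-2}\Gamma_k(\omega)$. The projection of $[t]$ onto $E_x^\perp$ is $Q\sigma^2\,\Xi(\sigma,\omega)$. The terms of $\Gamma_k(\omega)$ lie in orthogonal subspaces, and each occurs $k!$ times, up to the order of its factors, as a block of $\omega^{\otimes k}$. So
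\[
\|\Gamma_k(\omega)-\Gamma_k(\omega')\|_F\le\frac{\|\omega^{\otimes k}-\omega'^{\otimes k}\|_F}{\sqrt{k!}}\le\frac{k\max(|\omega|,|\omega'|)^{k-1}}{\sqrt{k!}}\,|\omega-\omega'| .
\]
On our range of $(\sigma,\omega)$, the map $\Xi$ is therefore bounded by $C_\epsilon$ and $C_\epsilon$-Lipschitz, whatever $D$ is.

Let $Y$ be the supremum of $\la\Gc,\Xi(\sigma,\omega)\ra_+$ over these $t$, or $0$ if there are none. It is $C_\epsilon$-Lipschitz. By (G1) and \eqref{omega}, $\Eb Y\le C_\epsilon(1+s+\Eb\rho)\le C_\epsilon\tau(x)$. Finally,
\[
\la\Gc+\Wc,[t]\ra=Q\sum_d\la f_d,u_d\ra+Q\sigma^2\la\Gc,\Xi(\sigma,\omega)\ra\le(s+Y)(1-Q).
\]
Take $R=|\gamma_x|+\rho+s+Y$.
\end{proof}

\end{document}
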